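# A Short Analysis of Starvation Mitigation for the $\ell_2$ Norm of Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single preemptive machine, Shortest Remaining Processing Time (SRPT) is optimal for average flow time, and First-Come-First-Served (FCFS) is optimal for maximum flow time. For the $\ell_2$ norm of flow time, each can lose a factor of order $n^{1/2}$ on $n$ jobs. Kuo combined the two rules. For integer release and processing times, he proved that the combination is $O(\tilde n^{1/3}+n^{1/2}/\tilde n^{1/6})$-competitive when given an estimate $\tilde n\ge 1$ of $n$. This ratio is $O(n^{1/3})$ if $\tilde n=\Theta(n)$.

We give a short, self-contained proof of this theorem, for the same algorithm and with explicit constants. The majorization machinery of the original proof is replaced by one observation: outside a small set of jobs, SRPT always has little work left. One application of the Cauchy–Schwarz inequality then bounds how long any job can starve.

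## 1 Introduction

The flow time of a job measures how long its owner waits for the result. If job $J_i$ is released at time $r_i$ and a schedule $\mathcal S$ completes it at time $c_i(\mathcal S)$, its flow time is $f_i(\mathcal S)=c_i(\mathcal S)-r_i$. SRPT minimizes the sum of the flow times [8, 9], and FCFS minimizes their maximum [5]. An objective that is sensitive to both is the $\ell_2$ norm $\sqrt{F(\mathcal S)}$, where
$$F(\mathcal S)=\sum_{i=1}^n f_i(\mathcal S)^2 .$$
Neither rule handles this objective well, as the following variant of the examples in [7] shows.

*Example 1.* Release a job of size $p\ge3$ at time $0$ and a unit job at each of the times $1,\dots,n-1$. FCFS gives every job flow time $p$. SRPT gives the first job flow time $p+n-1$ and every other job flow time $1$. In the $\ell_2$ norm, SRPT therefore loses a factor $\Omega(n^{1/2})$ when $p=3$, and FCFS loses the same factor when $p=n$.

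Kuo's algorithm $BAL(\theta)$ [7] interpolates between the two rules. It declares a job *starving* once the job's age is at least $\theta$ times its remaining processing time. Starving jobs are served in the order in which they began to starve. When no job is starving, the algorithm replays the SRPT schedule.

### 1.1 Our Result

We give a new proof of the main theorem of [7]. The model is unchanged: there is one machine, preemption is allowed, release and processing times are integers, and a job's size is known on its release.

**Theorem 1 (Kuo [7], here with explicit constants).** *Suppose that $\beta n\le\tilde n\le\alpha n$, where $\frac1n\le\beta\le1\le\alpha$. For the $\ell_2$ norm of flow time, $BAL(\tilde n^{2/3})$ has competitive ratio at most*
$$\sqrt3\,\tilde n^{1/3}+\frac{2n^{1/2}}{\tilde n^{1/6}}\;\le\; n^{1/3}\left(\sqrt3\,\alpha^{1/3}+2\beta^{-1/6}\right).$$

The hard part is to bound the remaining work of the starving jobs. The proof in [7], which is the only earlier proof we know, does this in four steps:

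1. It shows that the vector of remaining processing times under SRPT majorizes the vector under an optimal schedule.
2. It constructs, by truncation, a third vector that majorizes both.
3. It transfers part of the third vector to the optimal schedule. A greedy grouping argument controls the sum and the sum of squares of the transferred entries.
4. It bounds the optimal cost from below by the squared prefix sums of these entries.

Our proof replaces the first step by an invariant comparing two numbers, and it needs none of the other three. Let $F^*$ be the minimum of $F$. In an optimal schedule, at most $F^*/D^2$ jobs have flow time above $D$. The invariant shows that, after setting aside that many jobs, SRPT has at most $D$ units of work left. The Cauchy–Schwarz inequality takes care of the jobs set aside.

### 1.2 Related Work

Bansal and Pruhs [4] initiated the online study of $\ell_p$ norms of flow time and analyzed SRPT with extra speed. Theorem 1 uses no extra speed.

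We retain the elementary parts of Kuo's analysis [7] and prove them again below. These are the division of a job's life into two periods, the comparison with SRPT in Eq. (2), the arguments of Sections 4 and 5.1, and the reduction to Eq. $(*)$.

The invariant in Section 6 is a form of the classical volume comparison behind the optimality of SRPT, due to Schrage [8]; see also Smith [9]. Comparing against one fixed set of jobs in the optimal schedule, rather than against all prefixes of a sorted vector, is also a known device. Gupta et al. [6] use it to simplify an analysis of total flow time, and they trace it to [1, 2, 3]. Their set consists of the jobs that the optimal schedule has not finished at a target time.

Our contribution is to apply this comparison to the jobs of large optimal flow time, and to observe that the resulting Lemma 2 bounds starvation directly.

## 2 Definitions and the Algorithm

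Job $J_i$, for $1\le i\le n$, has an integer release time $r_i\ge0$ and an integer processing time $p_i\ge1$. We regard it as a sequence of $p_i$ unit **tasks**. Times $t$ are nonnegative integers, and the **slot** $[t]$ is the interval from $t$ to $t+1$. A schedule executes at most one task in each slot.

A job is **active** if it is released and unfinished. Let $q_{t,\mathcal S}(i)$ be the number of tasks of $J_i$ that remain at time $t$ under $\mathcal S$, with $q_{t,\mathcal S}(i)=0$ if $J_i$ is not active. A schedule is **work-conserving** if it never idles while a job is active. At any given time, all work-conserving schedules have the same total remaining work.

We write $\mathcal{BAL}$, $\mathcal{SRPT}$ and $\mathcal{OPT}$ for the schedule of $BAL(\theta)$, the schedule of SRPT and an optimal schedule. We abbreviate
$$q_t(i)=q_{t,\mathcal{BAL}}(i),\qquad F^*=F(\mathcal{OPT}).$$
As usual, we may assume that $\mathcal{OPT}$ is work-conserving and respects the slots. Indeed, given any preemptive schedule, always running the active job that it completes first delays no completion.

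### 2.1 The Algorithm

Fix $\theta>0$. An active job $J_i$ becomes **starving** at the first time $t$ with
$$t-r_i\ge\theta\, q_t(i),$$
and it remains starving until it is completed. Let $t_i$ denote this time. If $J_i$ never starves, let $t_i=c_i(\mathcal{BAL})$.

$BAL(\theta)$ simulates SRPT on the same input and fills slot $[t]$ as follows. Ties, here and in SRPT, are broken arbitrarily.

- **R1.** If some job is starving, execute a starving job with the smallest $t_i$.
- **R2.** Otherwise, consider the tasks that $\mathcal{SRPT}$ executes in slots $[0],\dots,[t]$ and that $\mathcal{BAL}$ has not yet executed. If there are any, execute the one that comes first in $\mathcal{SRPT}$.

We need two consequences of these rules. First, $\mathcal{BAL}$ is work-conserving. Inductively, suppose that $\mathcal{BAL}$ and $\mathcal{SRPT}$ have executed equally many tasks before time $t$. If $\mathcal{BAL}$ has an active job, then so does $\mathcal{SRPT}$. Hence $\mathcal{SRPT}$ executes one more task in $[t]$, and R2 has a candidate. It follows that for every $t$,
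$$\sum_i q_t(i)=\sum_i q_{t,\mathcal{SRPT}}(i)=\sum_i q_{t,\mathcal{OPT}}(i).\tag{1}$$

Second, before time $t_i$, job $J_i$ is served only by R2, which never executes a task earlier than $\mathcal{SRPT}$ does. Hence
$$q_{t,\mathcal{SRPT}}(i)\le q_t(i)\qquad\text{for all }t\le t_i.\tag{2}$$

## 3 Choosing $\theta$: Proof of Theorem 1

Following [7], write $f_i(\mathcal{BAL})=norm_i+starv_i$, where
$$norm_i=t_i-r_i,\qquad starv_i=c_i(\mathcal{BAL})-t_i.$$
The next two theorems bound these two periods. They are proved in Sections 4 and 5.

**Theorem 2.** *For every $\theta>0$, we have $\sum_i norm_i^2\le(2\theta+1)F^*$.*

**Theorem 3.** *For every $\theta>0$ and every job $J_i$, we have $starv_i\le2\theta^{-1/4}\sqrt{F^*}$.*

By these theorems and the triangle inequality for the $\ell_2$ norm,
$$\sqrt{F(\mathcal{BAL})}\le\left(\sqrt{2\theta+1}+2n^{1/2}\theta^{-1/4}\right)\sqrt{F^*}.$$
Put $\theta=\tilde n^{2/3}$. Since $\tilde n\ge\beta n\ge1$, we have $2\theta+1\le3\theta$. The factor in parentheses is therefore at most $\sqrt3\,\tilde n^{1/3}+2n^{1/2}\tilde n^{-1/6}$. Using $\tilde n\le\alpha n$ in the first term and $\tilde n\ge\beta n$ in the second proves Theorem 1. ∎

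## 4 Proof of Theorem 2

**Lemma 1.** $\sum_i\sum_t q_t(i)\le F^*$.

*Proof.* By Eq. (1), the sum equals $\sum_i\sum_t q_{t,\mathcal{OPT}}(i)$. Under $\mathcal{OPT}$, job $J_i$ is active at exactly $f_i(\mathcal{OPT})$ integer times. At each of them it has at most $p_i\le f_i(\mathcal{OPT})$ tasks left. ∎

For $r_i\le t<t_i$, job $J_i$ is active and not starving, so $q_t(i)\ge1$ and $t-r_i<\theta q_t(i)$. Thus
$$norm_i^2=\sum_{t=r_i}^{t_i-1}\bigl(2(t-r_i)+1\bigr)\le(2\theta+1)\sum_t q_t(i).$$
Summing over $i$ and applying Lemma 1 proves Theorem 2. ∎

## 5 Proof of Theorem 3

Define
$$u(t)=\sum_{i:\,t_i\le t}q_t(i).$$
A job with $t_i\le t$ is either starving or finished at time $t$, so $u(t)$ is the remaining work of the starving jobs. From time $t_i$ until $J_i$ is completed, R1 gives every slot to a job $J_j$ with $t_j\le t_i$. Hence $starv_i\le u(t_i)$, and it suffices to prove that
$$u(t)\le2\theta^{-1/4}\sqrt{F^*}\qquad\text{for every }t.\tag{$*$}$$

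### 5.1 The First Bound: Sizes of Starving Jobs

Let $b_i=q_{t_i}(i)$. This is the work left in $J_i$ when it begins to starve, and it is $0$ if $J_i$ never starves. In both cases $\theta b_i\le t_i-r_i$. Since remaining work does not increase after release,
$$\theta b_i^2\le(t_i-r_i)\,b_i\le\sum_{t=r_i}^{t_i-1}q_t(i).$$
Lemma 1 now gives
$$\sum_i b_i^2\le F^*/\theta.\tag{3}$$

### 5.2 The Second Bound: Remaining Work Under SRPT

The second bound does not involve $BAL(\theta)$. Its proof is in Section 6.

**Lemma 2.** *For every real $D>0$ and every time $t$, there is a set $X\subseteq\{1,\dots,n\}$ such that*
$$|X|\le F^*/D^2\qquad\text{and}\qquad\sum_{i\notin X}q_{t,\mathcal{SRPT}}(i)\le D.$$

### 5.3 Proof of Eq. $(*)$

Fix $t$. By Eq. (1), $\mathcal{BAL}$ and $\mathcal{SRPT}$ have the same total work left. By Eq. (2), $\mathcal{BAL}$ has at least as much left as $\mathcal{SRPT}$ in each job with $t_i>t$. Subtracting these jobs gives
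$$u(t)\le\sum_{i:\,t_i\le t}q_{t,\mathcal{SRPT}}(i).$$
Again by Eq. (2), each term on the right satisfies
$$q_{t,\mathcal{SRPT}}(i)\le q_{t_i,\mathcal{SRPT}}(i)\le b_i.$$

Let $D=\theta^{-1/4}\sqrt{F^*}$ and take $X$ from Lemma 2. The terms with $i\notin X$ add up to at most $D$. By the Cauchy–Schwarz inequality and Eq. (3),
$$u(t)\;\le\; D+\sum_{i\in X}b_i\;\le\; D+\sqrt{|X|\sum_i b_i^2}\;\le\; D+\frac{F^*}{D\sqrt\theta}\;=\;2D.$$
This proves Eq. $(*)$ and hence Theorem 3. ∎

## 6 Proof of Lemma 2

Call $J_i$ **slow** if $f_i(\mathcal{OPT})>D$. There are at most $F^*/D^2$ slow jobs.

Run $\mathcal{SRPT}$ and $\mathcal{OPT}$ side by side, and give each slow job a token on its release. Whenever $\mathcal{SRPT}$ is about to execute a job that holds a token while another of its active jobs holds none, pass the token to one such job. Tokens move in no other way, and they do not affect either schedule. Among the jobs released so far, let

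- $x$ be the remaining work under $\mathcal{SRPT}$ of the jobs without a token, and
- $y$ be the remaining work under $\mathcal{OPT}$ of the jobs that are not slow.

We claim that $x\le y$ throughout. Both start at $0$, and only three kinds of event can change them.

1. *A job $J_i$ is released.* If it is slow, neither number changes. Otherwise both increase by $p_i$.
2. *A token is passed.* SRPT selected the giver, so the giver has no more work left than the receiver. Thus $x$ does not increase, and $y$ is unchanged.
3. *Both schedules execute a slot.* If $x=0$, it stays $0$. If $x>0$, the passing rule ensures that $\mathcal{SRPT}$ executes a job without a token. Then $x$ decreases by $1$, while $y$ decreases by at most $1$.

This proves the claim.

At time $t$ we have $y\le D$, because $\mathcal{OPT}$ finishes all the work counted in $y$ by time $t+D$. Let $X$ be the index set of the jobs that hold a token at time $t$. Then $|X|$ is at most the number of slow jobs, and
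$$\sum_{i\notin X}q_{t,\mathcal{SRPT}}(i)=x\le y\le D.$$
This proves Lemma 2. ∎

## 7 Concluding Remark

The proof shows what each half of $BAL(\theta)$ contributes. The SRPT rule is used only when a token is passed, and it confines all but $D$ units of the remaining work to at most $F^*/D^2$ jobs. The FCFS rule is used only to obtain $starv_i\le u(t_i)$. The threshold connects the two through Eq. (3), which prevents a small set of jobs from carrying much starving work.
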